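\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sch}{\mathfrak{s}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{Local Sampling of Colorings of Random Graphs\\ with $(1+o(1))\,d/\ln d$ Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a uniformly random proper $q$-coloring of $G(n,d/n)$ can be generated by letting each vertex inspect a bounded neighborhood. Worst-case correlation decay on trees of branching number $d$ requires $q>d$. We show that far fewer colors suffice. Fix $1<d\le (q-1)(\ln q-8)$. For every $\varepsilon>0$ there is a randomized local rule, of radius independent of $n$, whose output can be coupled with a uniform coloring so that, for large $n$, they differ on at most $\varepsilon n$ vertices in expectation. In the same range, the uniform coloring of the Poisson Galton--Watson tree, and of the $(d+1)$-regular tree, is exactly a factor of i.i.d. By a theorem of Rahman and Vir\'ag, the range is optimal to first order as $q\to\infty$.

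The proof rests on a general criterion that involves only squared influences under random pinning. The criterion also gives the first-order factor-of-i.i.d.\ threshold for the hard-core model on these trees as $d\to\infty$. It further applies to every positive reversible chain on them whose root entropy is Lipschitz in the density of pinned vertices.
\end{abstract}

\section{Introduction}

A proper $q$-coloring gives each vertex of a graph a color in $[q]=\{1,\dots,q\}$ and leaves no edge monochromatic. The uniform distribution on proper colorings is the Gibbs measure of the graph. We study it on the random graph $G(n,d/n)$ with fixed average degree $d$.

Yin~\cite{Yin14} observed that vertices of large degree destroy strong spatial mixing on this graph. He proved that it survives \emph{at a fixed vertex} when $q\ge\alpha d+\beta$, with $\alpha>2$ and $\beta$ a large constant. The marginal of a typical vertex is then nearly determined by a bounded neighborhood, whatever is pinned. He also noted that algorithmic consequences of spatial mixing for colorings were known only on special graphs, such as those of slow growth.

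The algorithmic counterpart of mixing at a fixed vertex is \emph{sampling at a fixed vertex}. Every vertex draws an independent random label, reads the labeled ball of radius $r$ around itself, and outputs a color. We call this an \emph{$r$-local rule}. The outputs, taken together, should be close to a uniform coloring. How many colors does this need if $r$ may not depend on $n$?

The method of correlation decay meets a barrier at $q=d+1$. Even with nothing pinned, a vertex of a tree has influence exactly $(q-1)^{-\ell}$ on a vertex at distance $\ell$. There are about $d^\ell$ such vertices, so the sum of influences diverges when $q\le d+1$. In this range the $(d+1)$-regular tree also has boundary conditions that determine the color of the root from any distance~\cite{BW02}. We show that local sampling continues far beyond this barrier.

\begin{assumption}\label{assumption}
The following are fixed:
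\begin{itemize}
\item an integer $q$ and a real number $d$ with $1<d\le(q-1)(\ln q-8)$;
\item a vertex $v$, chosen before the graph $G\sim G(n,d/n)$ is drawn.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:graph}
Under Assumption~\ref{assumption}, $G$ is $q$-colorable with high probability. For every $\varepsilon>0$ there are $r=r(q,d,\varepsilon)$ and an $r$-local rule with the following property. On each colorable $G$, the output $\hat c$ of the rule can be coupled with a uniform proper $q$-coloring $c$ of $G$ so that, for all large $n$,
\[
\Pr[\,G\text{ is colorable and }\hat c(v)\ne c(v)\,]\le\varepsilon .
\]
The coupling does not depend on $v$. Hence $\hat c$ and $c$ differ on at most $\varepsilon n$ vertices in expectation.
\end{theorem}

On the infinite trees that describe sparse random graphs locally, the error can be removed. A \emph{factor of i.i.d.}\ is a measurable rule of the same kind with no bound on the radius.

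\begin{theorem}\label{thm:tree}
Let $1<d\le(q-1)(\ln q-8)$. The uniform $q$-coloring of the Poisson$(d)$ Galton--Watson tree is a factor of i.i.d. If $d$ is an integer, so is the uniform $q$-coloring of the $(d+1)$-regular tree.
\end{theorem}

The converse is a direct consequence of a theorem of Rahman and Vir\'ag~\cite{RV17}.

\begin{proposition}\label{prop:converse}
Let $\varepsilon>0$, $q\ge q_0(\varepsilon)$ and $d\ge(1+\varepsilon)q\ln q$. Then no proper $q$-coloring of either tree is a factor of i.i.d. Moreover, there is $\eta>0$ such that, for every local rule and all large $n$, the expected Hamming distance from its output to the set of proper $q$-colorings of $G(n,d/n)$ is at least $\eta n$. (The distance is taken to be $n$ if this set is empty.)
\end{proposition}

So the threshold for local sampling is $d=(1+o(1))q\ln q$, that is, $q=(1+o(1))d/\ln d$. To first order, a local rule can sample a coloring whenever it can find one. We know of no earlier result giving either theorem for large $d$ and $q\le d$.

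Our method is not specific to colorings. Let $T$ be either of the two trees, with root $o$. Let $\sigma$ be a stationary reversible finite-state Markov chain indexed by $T$. Reveal each spin other than $\sigma_o$ independently with probability $\theta$, and let $H(\theta)$ be the conditional entropy of $\sigma_o$ given $T$ and what is revealed.

\begin{theorem}\label{thm:other}
\begin{enumerate}
\item[(a)] Let $d>1$. If all transition probabilities are positive and $H$ is Lipschitz on $[0,1]$, then $\sigma$ is a factor of i.i.d.
\item[(b)] Let $\varepsilon>0$ and $d\ge d_0(\varepsilon)$. The hard-core Markov chain of density $\alpha$ on $T$ is a factor of i.i.d.\ if $\alpha\le(1-\varepsilon)(\ln d)/d$, and is not if $\alpha\ge(1+\varepsilon)(\ln d)/d$.
\end{enumerate}
\end{theorem}

These results have some limits. The constant $8$ is not optimized, and Assumption~\ref{assumption} forces $q>e^8$. We give no explicit bound on $r$, and we do not claim that the factors are finitary. Theorem~\ref{thm:graph} measures error in Hamming distance; accuracy in total variation needs radius $\Omega(\log n)$ even on paths~\cite{FSY17}. Finally, our range stops a second-order term short of the reconstruction threshold $q(\ln q+\ln\ln q+O(1))$~\cite{Sly09}.

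Our starting point is the estimate in~\cite{Yin14}, which bounds an influence by a product of factors along a walk, each at most $1$, and averages over the random degrees. We make two changes. The pinned vertices are random and take their colors from a sample of the Gibbs measure. And we sum the \emph{squares} of the influences.

Squares are of no direct use in a discrete coupling, where a disagreement spreads according to the sum of the influences themselves. We therefore reveal the colors continuously through Gaussian noise, a small fraction of the vertices at a time. The innovations of this process are independent Brownian motions, and they serve as the labels. We must show that the coloring can be recovered from them. A Gaussian Poincar\'e inequality reduces this to an $\ell^2$ bound on products of covariance matrices. We have no uniform bound on these matrices, because rare regions are almost frozen. But a closed walk in a tree crosses each of its edges at least twice, and every further crossing costs a factor of at most $1$. This bounds all the moments we need by those of a subcritical percolation cluster.

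\paragraph{Related work.}
Block-wise correlation decay gives deterministic counting on $G(n,d/n)$ for $q>3d+4$~\cite{YZ16} and, for large $d$, for $q\ge(2+\varepsilon)d$~\cite{LY26a}. Glauber dynamics was analyzed for $q>1.764d$ and large $d$ in~\cite{EHSV18}, and recently for $q\ge(1+o(1))d$ in~\cite{LY26b,Sch26}. Galanis and Zhang~\cite{GZ26} sample down to the non-reconstruction threshold. Their range is larger than ours and their guarantee concerns the whole coloring. Our result differs in that the radius does not grow with $n$.

Lyons~\cite{Lyo17} surveys factors of i.i.d.\ on trees. Nam, Sly and Zhang~\cite{NSZ22} constructed such a factor for the Ising model, up to a constant multiple of the Kesten--Stigum bound, by solving an infinite system of stochastic differential equations. The use of such a system is their idea. The sharp Ising threshold on regular trees was proved in~\cite{OAI26}, and we claim nothing new for that case.

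The observation process is a form of stochastic localization~\cite{Eld13,AMS22}. Revealing vertices in random order is the decimation of~\cite{MRS07}. Obtaining strong solutions from bounds on Malliavin derivatives goes back to~\cite{DMN92,MP10}. Lemma~\ref{lem:boundary} is a boundary irrelevance statement in the sense of~\cite{ACGP21}.

\section{Preliminaries}

\paragraph{Trees and broadcast processes.}
Throughout, $d>1$, and $T$ is the Poisson$(d)$ Galton--Watson tree or the $(d+1)$-regular tree. Its root is $o$, and $|v|$ is the depth of $v$. Both trees are unimodular, so an isomorphism-invariant property that holds almost surely at the root holds almost surely at every vertex~\cite[Lemma 2.3]{AL07}.

We use the Mecke formula for the Poisson tree in the following form. When we sum over the copies in $T$ of a finite rooted tree $S$, the rest of $T$ seen from a copy consists of Poisson$(d)$ independent Galton--Watson branches at each vertex of $S$.

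Let $M$ be an irreducible aperiodic transition matrix on $[q]$, reversible with respect to $\pi$. The \emph{broadcast process} $\sigma$ draws $\sigma_o$ from $\pi$, and draws the spin of each child independently from the row of $M$ given by its parent. Its law does not depend on the choice of root. The \emph{uniform coloring} of $T$ is the case $M(a,b)=\mathbf 1[a\ne b]/(q-1)$. Its restriction to any finite subtree is a uniform proper coloring.

\paragraph{Local rules and factors.}
Give the vertices i.i.d.\ labels $U=(U_v)$ from a standard Borel probability space. A \emph{rule} is a measurable function $F$ from isomorphism classes of rooted labeled graphs to $[q]$. It is \emph{$r$-local} if it depends only on the ball of radius $r$ around the root. Balls do not include edges between two vertices at distance exactly $r$. The broadcast process is a \emph{factor of i.i.d.}\ if some rule $F$ makes $(F(T,v,U))_{v\in T}$ a broadcast process, conditionally on almost every $T$.

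\paragraph{Noisy observations.}
Let $\sigma$ be a random assignment of spins to a graph. Write $X_v\in\R^q$ for the standard basis vector indexed by $\sigma_v$. Fix an integer $N$. Independently of everything else, give each vertex a uniform \emph{mark} $\kappa_v\in[N]$ and a standard Brownian motion $W_v$ in $\R^q$. Put
\[
Y_v(t)=tX_v+W_v(t).
\]
The whole path $Y_v$ determines $\sigma_v$. The likelihood of $\sigma_v=a$ given $Y_v$ on $[0,t]$ is proportional to the exponential of the $a$-th coordinate of $Y_v(t)$.

At \emph{stage} $k$, we call $v$ \emph{pinned} if $\kappa_v<k$, \emph{active} if $\kappa_v=k$, and \emph{hidden} if $\kappa_v>k$. Let $\F_{k,t}$ be generated by the graph, all marks, the whole paths $Y_v$ of pinned vertices, and the paths up to time $t$ of active vertices. For $\kappa_v=k$, define the \emph{innovation} and the label of $v$ by
\begin{equation}\label{eq:innovation}
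B_v(t)=Y_v(t)-\int_0^t\E[X_v\mid\F_{k,s}]\,ds,\qquad U_v=(\kappa_v,B_v).
\end{equation}

\begin{lemma}\label{lem:innovation}
Given the graph and the marks, the $B_v$ are independent standard Brownian motions. In particular, the labels $U_v$ are i.i.d.\ given the graph.
\end{lemma}
\begin{proof}
For the vertices active at stage $k$, the $B_v$ are continuous $(\F_{k,t})_t$-martingales with the same quadratic covariations as the $W_v$. By L\'evy's characterization, they are independent Brownian motions, independent of $\F_{k,0}$. The innovations of earlier stages are $\F_{k,0}$-measurable.
\end{proof}

\paragraph{Schedules and posteriors.}
A \emph{schedule} $\sch=(k;t_0,t_1,\dots)$ consists of a stage and a sequence of finite nonnegative times. Under $\sch$ we observe the tree, the marks, the spins of pinned vertices, and $Y_v$ on $[0,t_{|v|}]$ for active $v$.

Let $S\ni o$ be a finite subtree. For $x\in S$, let $w_x(a)$ be the probability of $\sigma_x=a$ given the observations at $x$ and in the branches that leave $S$ at $x$, divided by $\pi(a)$. We call $w_x$ the \emph{likelihood vector} of these observations. By Bayes' formula, the posterior law of the spins on $S$ is their prior law reweighted by $\prod_{x\in S}w_x(\sigma_x)$. In particular, the posterior is again a Markov chain on the tree. We write $K^{\sch}_{xy}$ for the $q\times q$ posterior covariance matrix of $X_x$ and $X_y$, and $\|\cdot\|$ for the operator norm.

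Constants denoted by $C$ may depend on $q,d,M,N$ and may change between occurrences.

\section{Mean-square correlation decay along paths}\label{sec:general}

Take a path $x_0,\dots,x_\ell$ rooted at $x_0$. Attach side branches to each interior vertex as in $T$: either Poisson$(d)$ independent Galton--Watson trees, or $d-1$ copies of the $d$-ary tree. Run the broadcast process and observe it under a schedule. Let $w_i$ be the likelihood vector of the observations at $x_i$ and in its side branches, and put
\[
A=M\,\diag(w_1)\,M\cdots\diag(w_{\ell-1})\,M .
\]
For $z\in[0,\infty)^q$, normalize the nonzero rows of $A\,\diag(z)$ to probability vectors. Let $\delta(z)\in[0,1]$ be the largest total variation distance between two of them, or $0$ if there are fewer than two. Thus $\delta(z)$ is the influence of $x_0$ on $x_\ell$ when the data at and below $x_\ell$ have likelihood vector $z$.

\begin{definition}\label{def:decay}
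The pair $(T,M)$ has \emph{mean-square decay} if there are $N$, $C$ and $\rho<1$ such that
\begin{equation}\label{eq:decay}
\E[\delta(z)^2]\le C(\rho/d)^\ell
\end{equation}
for every $\ell\ge1$, every schedule and every deterministic $z$.
\end{definition}

The nonzero values of $\pi(a)M^\ell(a,b)$ are bounded below uniformly in $\ell$. So~\eqref{eq:decay} also holds, with a larger $C$, conditionally on the spins of $x_0$ and $x_\ell$. We will prove the following criterion.

\begin{theorem}\label{thm:criterion}
Suppose that $(T,M)$ has mean-square decay, and let $U$ be the labels in~\eqref{eq:innovation}. There is a rule $F$ such that almost surely $\sigma_v=F(T,v,U)$ for all $v$. In particular, the broadcast process is a factor of i.i.d.
\end{theorem}

Mean-square decay is assumed for the rest of this section.

\subsection{Products of covariances}

\begin{lemma}\label{lem:moments}
There are $\gamma>1$ and $C_1\ge1$ such that, for all $m\ge1$ and all schedules $\sch_1,\dots,\sch_m$,
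\[
\E\sum_{y_1,\dots,y_{m-1}\in T}\gamma^{\max_i|y_i|}\prod_{i=1}^m\big\|K^{\sch_i}_{y_{i-1}y_i}\big\|\le C_1^m\,m!,
\qquad\text{where }y_0=y_m=o .
\]
\end{lemma}

\begin{proof}
Fix $\gamma>1$ with $\gamma\rho<1$. Let $S$ be the subtree spanned by $y_0,\dots,y_{m-1}$, and let $e(S)$ be its number of edges. Call a vertex \emph{special} if it is some $y_i$ or has at least two children in $S$. The special vertices cut $S$ into at most $2m$ downward paths, which we call \emph{segments}.

For a segment $P$ and a schedule $\sch$, let $\delta_P^\sch$ be the influence $\delta(z)$ along $P$, where $z$ is the likelihood vector of all observations at and below the bottom of $P$. The posterior transition kernel from the top of $P$ to its bottom contracts the oscillation of functions by at least the factor $\delta^\sch_P$. Here the oscillation is taken over spins of positive posterior probability.

Let $x,y$ be special. Their last common ancestor $u$ is special too. For unit vectors $f,g\in\R^q$, viewed as functions on $[q]$, the Markov property of the posterior gives
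\[
\Cov\big(f(\sigma_x),g(\sigma_y)\big)=\Cov\big(\E[f(\sigma_x)\mid\sigma_u],\,\E[g(\sigma_y)\mid\sigma_u]\big).
\]
Both $f$ and $g$ have oscillation at most $\sqrt2$, and a covariance is at most a quarter of the product of the oscillations. Hence
\begin{equation}\label{eq:cov}
\|K^\sch_{xy}\|\le\prod_{P\text{ between }x\text{ and }y}\delta^\sch_P .
\end{equation}
The closed walk through $y_0,\dots,y_m$ crosses every segment at least twice. For each segment we keep the factors from its first two crossings and bound the others by $1$. This gives
\begin{equation}\label{eq:twice}
\prod_{i=1}^m\big\|K^{\sch_i}_{y_{i-1}y_i}\big\|\le\prod_P\delta_P^{\sch(P)}\delta_P^{\sch'(P)},
\end{equation}
where the two schedules $\sch(P),\sch'(P)$ are determined by the shape of $(S,y_0,\dots,y_{m-1})$.

Group the sum by this shape. In the Poisson case, apply the Mecke formula. Now condition on the spins of the special vertices. The \emph{data} of a segment consist of its interior vertices and their side branches, with all their spins, marks and noise. The data of different segments are conditionally independent, and independent of the data attached to the special vertices. The factors belonging to $P$ depend only on the data of $P$ and on what lies below $P$.

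We may therefore integrate out the segments from the root downward. When the turn of $P$ comes, its data appear only in its own two factors, and their two vectors $z$ are fixed. By Cauchy--Schwarz and the conditional form of~\eqref{eq:decay}, these factors have mean at most $C(\rho/d)^{e(P)}$. So~\eqref{eq:twice} has mean at most $C^{2m}(\rho/d)^{e(S)}$.

Since $\max_i|y_i|\le e(S)$, the sum in the lemma is at most
\[
C^{2m}\,\E\sum_{y_1,\dots,y_{m-1}}(\gamma\rho/d)^{e(S)}=C^{2m}\,\E|\mathcal C|^{m-1},
\]
where $\mathcal C$ is the cluster of $o$ in bond percolation on $T$ with parameter $\gamma\rho/d$. This cluster is a subcritical branching process with Poisson or binomial offspring. Its size has an exponential tail, so $\E|\mathcal C|^{m-1}\le C^m m!$.
\end{proof}

\subsection{Recovering the spins from the innovations}

\begin{lemma}\label{lem:step}
Let $k\in[N]$, $t\ge0$ and $0<h\le 1/(4C_1)$. On the event $\kappa_o=k$, the vector $Y_o(t+h)$ is almost surely a function of $\F_{k,t}$ and the increments $B_v(t+s)-B_v(t)$, for $\kappa_v=k$ and $0\le s\le h$.
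\end{lemma}

\begin{proof}
Write $\F=\F_{k,t}$ and $Z_v(s)=Y_v(t+s)-Y_v(t)$. Let $\xi$ be a coordinate of $Z_o(h)$ if $\kappa_o=k$, and $\xi=0$ otherwise. We approximate $\xi$ by polynomials in finitely many innovations.

\emph{A finite system.} Let $V_R$ be the set of active vertices of depth at most $R$. After time $t$, continue to observe only these vertices, and let $Z=(Z_v)_{v\in V_R}$. Given $\F$, let $\nu$ be the law of $X=(X_v)_{v\in V_R}$. The posterior of $X$ at time $t+s$ is proportional to $\nu(x)e^{\langle Z(s),x\rangle}$. Let $b(Z(s))$ be its mean. The function $b$ is smooth and Lipschitz, and $K(s)=\nabla b(Z(s))$ is the posterior covariance. The blocks of $K(s)$ are the matrices $K^\sch_{xy}$ for the schedule with time $t+s$ up to depth $R$ and time $t$ at greater depths.

As in Lemma~\ref{lem:innovation}, the process
\[
B^R(s)=Z(s)-\int_0^sb(Z(u))\,du
\]
is a standard Brownian motion given $\F$. This integral equation has a unique solution $Z$, which is a differentiable Lipschitz function of $B^R$. Differentiating the equation shows that the Malliavin derivative of $Z(h)$ at time $s$ is
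\[
\Phi(s)=\sum_{j\ge0}\ \int_{h\ge s_1\ge\dots\ge s_j\ge s}K(s_1)\cdots K(s_j)\,ds_1\cdots ds_j,
\qquad \Phi'(s)=-\Phi(s)K(s).
\]
Let $\phi(s)=(\phi_v(s))_{v\in V_R}$ be the row of $\Phi(s)$ belonging to $\xi$, or zero if $\kappa_o\ne k$.

\emph{Bounds that are uniform in $R$.} For a row vector $\psi$, put $\|\psi\|_\gamma^2=\sum_v\gamma^{|v|}|\psi_v|^2$. Let $\psi$ be a row of $K(s_1)\cdots K(s_j)$ at the root. Expanding $\|\psi\|_\gamma^2$ gives a sum over closed sequences of $2j$ steps. By Lemma~\ref{lem:moments},
\[
\E\|\psi\|_\gamma^2\le C_1^{2j}(2j)!\le\big((2C_1)^j j!\big)^2 .
\]
The $j$-th domain of integration has volume at most $h^j/j!$, and $2C_1h\le1/2$. So Minkowski's inequality gives
\begin{equation}\label{eq:derivative}
\big(\E\|\phi(s)\|_\gamma^2\big)^{1/2}\le\sum_{j\ge0}2^{-j}=2,
\qquad
\big(\E\|\phi'(s)\|_\gamma^2\big)^{1/2}\le2C_1\sum_{j\ge0}(j+1)2^{-j}=8C_1 .
\end{equation}

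\emph{Polynomial approximation.} Fix $L\le R$ and divide $[0,h]$ into $L$ equal intervals. In $L^2([0,h];\R^{V_R\times[q]})$, let $\Pi$ be the orthogonal projection onto the functions that vanish outside $V_L$ and are constant on each interval. The first bound in~\eqref{eq:derivative} controls the coordinates outside $V_L$. The second controls the variation within an interval. Together they give
\[
\E\|\phi-\Pi\phi\|_{L^2}^2\le4h\gamma^{-L}+64C_1^2h(h/L)^2,\qquad \E\|\phi\|_{L^2}^2\le4h .
\]
Choose an orthonormal basis that extends a basis of the range of $\Pi$. Given $\F$, expand $\xi=\sum_\alpha c_\alpha H_\alpha(B^R)$ in the corresponding orthonormal Hermite polynomials. Let $|\alpha|$ be the degree of $H_\alpha$, and $|\alpha|'$ its degree in the directions outside the range of $\Pi$. The standard identities~\cite[Section 1.2]{Nua06} are
\[
\E\big[\|\phi\|_{L^2}^2\mid\F\big]=\sum_\alpha|\alpha|\,c_\alpha^2,\qquad
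\E\big[\|\phi-\Pi\phi\|_{L^2}^2\mid\F\big]=\sum_\alpha|\alpha|'c_\alpha^2 .
\]
Let $\xi_{L,R}$ be the sum of the terms with $|\alpha|\le L$ and $|\alpha|'=0$. Every omitted term has $|\alpha|/L+|\alpha|'\ge1$. Hence
\begin{equation}\label{eq:poly}
\E(\xi-\xi_{L,R})^2\le C/L\qquad\text{for all }R\ge L .
\end{equation}

\emph{The limit $R\to\infty$.} The variable $\xi$ does not depend on $R$. Given $\F$, the sum $\xi_{L,R}$ runs over a fixed finite family of polynomials in the increments of $(B^R_v)_{v\in V_L}$. Its coefficients are $c_\alpha=\E[\xi H_\alpha(B^R)\mid\F]$.

By martingale convergence, the $v$-component of $b(Z(s))$ tends to $\E[X_v\mid\F_{k,t+s}]$. These drifts are bounded. Thus $B^R_v(s)\to B_v(t+s)-B_v(t)$ almost surely, and the coefficients converge by dominated convergence. So $\xi_{L,R}$ converges almost surely to a function $\xi_L$ of $\F$ and the increments of $B$. By Fatou's lemma and~\eqref{eq:poly}, $\E(\xi-\xi_L)^2\le C/L$. Letting $L\to\infty$ proves the lemma.
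\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
The joint law of $(\sigma,Y,U)$ given $T$ is defined without reference to the root and is preserved by isomorphisms. By unimodularity, Lemma~\ref{lem:step} therefore holds at every vertex.

Apply it for all rational $h\le1/(4C_1)$ and use continuity of the paths. Then $\F_{k,t+h}$ is generated, up to null sets, by $\F_{k,t}$ and innovations. The bound on $h$ does not depend on $t$, so by induction the whole paths $Y_v$ of stage $k$ are functions of $\F_{k,0}$ and $U$. Induction on $k$ shows that all paths, and hence all spins, are functions of $(T,U)$.

Define $F(T,v,U)$ as the spin whose conditional probability at $v$, given $(T,U)$, equals $1$. These conditional probabilities are limits of those given the labels in balls around $v$, so $F$ is invariant under isomorphisms. The labels are i.i.d.\ by Lemma~\ref{lem:innovation}.
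\end{proof}

\section{Local sampling on random graphs}

In this section $\sigma$ is a uniform coloring, and $q,d$ satisfy Assumption~\ref{assumption}. Put $\lambda=d/(q-1)$, so that $e^\lambda/q\le e^{-8}$. We rescale likelihood vectors to be probability vectors. Since $\pi$ is uniform, they are then posterior distributions.

\subsection{Mean-square decay for colorings}

We first show that a hidden vertex is hard to guess.

\begin{lemma}\label{lem:guess}
Let $y$ have a uniform color and either Poisson$(d)$ children or a fixed number, at most $d$, of children. Suppose the subtrees of the children are identically distributed and independent given $\sigma_y$, and are observed separately in the same color-symmetric way. Let $p$ be the posterior of a child given the observations in its own subtree. Let $w$ be the posterior of $y$ given the observations in all the subtrees. Then
\[
\E\|w\|_\infty\le\Big(q^{-1}\exp\big(\lambda\,\E\|p\|_2^2\big)\Big)^{1/2}.
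\]
\end{lemma}

\begin{proof}
Given $\sigma_y=a$, the observation of the $j$-th subtree has density $L_j(a)=q(1-p_j(a))/(q-1)$ with respect to its unconditional law. Let $\E_0$ refer to independent observations with these unconditional laws. Then
\[
\E\|w\|_\infty=\frac1q\,\E_0\max_a\prod_jL_j(a)\le\frac1q\Big(\sum_a\E_0\prod_jL_j(a)^2\Big)^{1/2}.
\]
Put $s=\E\|p\|_2^2\le1$. By color symmetry,
\[
\E_0L_j(a)^2=\frac{q(q-2+s)}{(q-1)^2}=1+\frac{qs-1}{(q-1)^2}\le1+\frac{s}{q-1}.
\]
For either law of the number of children, this gives $\E_0\prod_jL_j(a)^2\le e^{\lambda s}$.
\end{proof}

\begin{lemma}\label{lem:coloring}
The uniform coloring has mean-square decay with $N=\lceil600\lambda\rceil$ and $\rho=3/4$. The bound~\eqref{eq:decay} still holds if all vertices of depth $\ell+1$ are also observed through independent Gaussian channels, for any common finite time.
\end{lemma}

\begin{proof}
The law of the interior colors of the path has density at most $(q/(q-1))^{\ell-1}$ with respect to independent uniform colors. At the cost of this factor, we assume that they are independent and uniform. Then the $w_i$ are independent, and the law of each is invariant under permutations of the colors.

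\emph{The recursion.} Define probability vectors from the bottom up by
\[
p_\ell\propto z,\qquad p_i(b)\propto w_i(b)\big(1-p_{i+1}(b)\big).
\]
For $E\subseteq[q]$, define
\[
g_\ell=\mathbf 1_E,\qquad g_{i-1}(a)=\sum_{b\ne a}\frac{p_i(b)}{1-p_i(a)}\,g_i(b).
\]
If some $p_i$ is undefined or is a point mass, then $A\,\diag(z)$ has rank at most $1$ and $\delta(z)=0$. In that case we stop and put $g_j=0$ for $j<i$. This happens in particular when an interior vertex is pinned. Otherwise $g_0(a)$ is the mass of $E$ in the normalized row $a$ of $A\,\diag(z)$. With $V(g)=\min_{c\in\R}\sum_a(g(a)-c)^2$, we have in all cases
\begin{equation}\label{eq:deltaV}
\delta(z)^2\le2\sum_{E\subseteq[q]}V(g_0).
\end{equation}

\emph{One step.} Fix an interior index $i$ at which the recursion does not stop. Write $w=w_i$, $p=p_i$, $g=g_i$ and $g'=g_{i-1}$. Subtract a common constant from $g$ and $g'$ so that $V(g)=\sum_bg(b)^2$. With $\bar g=\sum_bp(b)g(b)$, we have $g'(a)-\bar g=p(a)(g'(a)-g(a))$. By Jensen's inequality,
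\begin{equation}\label{eq:onestep}
V(g')\le2\sum_ap(a)^2\Big(g(a)^2+\sum_{b\ne a}\frac{p(b)}{1-p(a)}\,g(b)^2\Big).
\end{equation}
We bound the coefficients using $w$ alone. First, $\|p\|_\infty\le\min\{1,\|w\|_\infty/(1-\|w\|_\infty)\}\le2\|w\|_\infty$.

Next, let $w_*$ be the sum of the $q-2$ smallest entries of $w$, and put
\[
\chi(b)=\frac{2w(b)}{\max\{w(b),w_*\}},\qquad\text{with }0/0=0 .
\]
The two largest entries of $w$ contribute at most $2$ each to $\sum_b\chi(b)$, and the others contribute at most $2$ in total. So $\sum_b\chi(b)\le6$. The vector $r=1-p_{i+1}$ has all entries at most $1$, and at most one entry is below $1/2$. Hence, for $a\ne b$,
\[
p(b)\le\frac{p(b)}{1-p(a)}=\frac{w(b)r(b)}{\sum_{c\ne a}w(c)r(c)}\le\chi(b).
\]
Indeed, $r(c)\ge r(b)/2$ for $c=b$ and for all but at most one other color $c$. So the denominator is at least $r(b)\max\{w(b),w_*\}/2$. Substituting in~\eqref{eq:onestep} gives
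\[
V(g')\le2\sum_b\chi(b)\big(p(b)+\|p\|_2^2\big)g(b)^2\le8\|w\|_\infty\sum_b\chi(b)g(b)^2 .
\]
The function $g_i$ is independent of the data at $x_i$, and $\chi$ commutes with permutations of the colors. Therefore
\begin{equation}\label{eq:contract}
\E V(g_{i-1})\le\frac{48\,\eta_i}{q}\,\E V(g_i),\qquad \eta_i=\E\big[\|w_i\|_\infty\,\mathbf 1[x_i\text{ is not pinned}]\big].
\end{equation}

\emph{Bounding $\eta_i$.} Let $u=1-k/N$ be the probability of being hidden at the current stage $k$. By Lemma~\ref{lem:guess} with the trivial bound $\|p\|_2^2\le1$, the posterior of a hidden child of $x_i$ has expected maximum at most $e^{-4}$. This holds whatever is observed at greater depths. The children of $x_i$ have depth at most $\ell$, so the extra observations in the statement are not made at $x_i$ or at its children.

Since $\|p\|_2^2\le\|p\|_\infty$, the posterior $p$ of a side child of $x_i$ satisfies
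\[
\E\|p\|_2^2\le1-u+ue^{-4}\le1-0.98u .
\]
A second use of Lemma~\ref{lem:guess} gives $\E[\|w_i\|_\infty\mid x_i\text{ hidden}]\le e^{-4}e^{-0.49\lambda u}$. The vertex $x_i$ is active with probability $1/N$. As $ye^{-0.49y}\le1/(0.49e)$ for all $y\ge0$,
\[
48\lambda\eta_i\le\frac{48\lambda}N+48e^{-4}\lambda u\,e^{-0.49\lambda u}\le0.08+0.67=\frac34 .
\]
Finally, $V(g_{\ell-1})\le q$. Combining~\eqref{eq:deltaV} and~\eqref{eq:contract} with the change of measure gives
\[
\E[\delta(z)^2]\le2^{q+1}q\prod_{i=1}^{\ell-1}\frac{48\,\eta_i}{q-1}\le2^{q+1}q\Big(\frac3{4d}\Big)^{\ell-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Apply Theorem~\ref{thm:criterion} and Lemma~\ref{lem:coloring}.
\end{proof}

\subsection{From the tree to the random graph}

From now on $T$ is the Poisson tree and $N$ is as in Lemma~\ref{lem:coloring}. The next lemma is strong spatial mixing at the root for typical boundary conditions.

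\begin{lemma}\label{lem:boundary}
For all $k\in[N]$, $t\ge0$ and $R\ge2$,
\[
\E\Big|\E\big[X_o\mid\F_{k,t},(\sigma_u)_{|u|=R}\big]-\E\big[X_o\mid\F_{k,t}\big]\Big|^2\le CR\,(3/4)^R .
\]
\end{lemma}

\begin{proof}
In addition to $\F_{k,t}$, observe each vertex $u$ of depth $R$ through an independent channel $Y'_u(s)=sX_u+W'_u(s)$. Let $m_s$ be the posterior mean of $X_o$ at time $s$, and let $K_{ou}(s)$ be the posterior covariances. We must bound $\E|m_\infty-m_0|^2$.

The martingale $m_s$ is a smooth function of the $Y'_u(s)$, with derivatives $K_{ou}(s)$. Its quadratic variation gives
\[
\E|m_\tau-m_0|^2\le q\int_0^\tau\E\sum_{|u|=R}\|K_{ou}(s)\|^2\,ds .
\]
As in~\eqref{eq:cov}, $\|K_{ou}(s)\|$ is at most the influence along the path from $o$ to the parent of $u$. This path has length $R-1$. Given its end colors, its data are independent of the vector $z$ at its bottom. By the Mecke formula and the second statement of Lemma~\ref{lem:coloring}, the integrand is at most $C(3/4)^R$.

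Take $\tau=4R\ln(2d)$, and guess each $\sigma_u$ from the largest coordinate of $Y'_u(\tau)$. Some guess is wrong with probability at most $d^Rqe^{-\tau/4}=q2^{-R}$. When all guesses are right, they determine $m_\infty$. Since $m_\tau$ is the best $L^2$ estimate of $m_\infty$ at time $\tau$, we get $\E|m_\infty-m_\tau|^2\le2q2^{-R}$. The two bounds add, because martingale increments are orthogonal.
\end{proof}

The following lemma is a standard consequence of quiet planting~\cite{AC08}; see~\cite{CEJ18} for stronger forms. We include the argument for our model.

\begin{lemma}\label{lem:local}
With high probability $G$ is $q$-colorable. For every $r$, the ball of radius $r$ around $v$, colored by a uniform coloring of $G$, converges in total variation to the corresponding ball of the uniformly colored tree $T$.
\end{lemma}

\begin{proof}
For $q\ge3$ and $d'<2(q-1)\ln(q-1)$, a uniformly random graph with $\lceil d'n/2\rceil$ edges has $e^{o(n)}q^n(1-1/q)^{d'n/2}$ proper colorings with high probability~\cite{AN05,BCE17}. Adding edges only removes colorings. Letting $d'$ decrease to $d$, we find that $G$ has at least $e^{-o(n)}q^n(1-1/q)^{dn/2}$ colorings with high probability.

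Fix a colored rooted tree $J$ of depth at most $r$, and fix $\varepsilon>0$. Call a coloring \emph{atypical} if the fraction of vertices with colored ball $J$ differs from the probability of $J$ in $T$ by more than $\varepsilon$. Condition on $G$ having $m$ edges, where $|m-dn/2|\le n^{2/3}$.

An assignment with color frequencies $y$ is proper with probability at most $\big((1-\|y\|_2^2)\,n/(n-1)\big)^m$. So the assignments with $y$ outside a fixed neighborhood of the uniform vector contribute at most $e^{-\Omega(n)}q^n(1-1/q)^m$ colorings in expectation.

Now fix an assignment with $y$ close to uniform, and condition on it being proper. The edges are then $m$ uniformly chosen bichromatic pairs. Exploring a ball shows that the expected fraction of vertices with ball $J$ is within $\varepsilon/2$ of its value in $T$. Replacing one edge changes the number of such vertices by at most a constant depending on $J$ and $r$. By Azuma's inequality, the assignment is atypical with conditional probability $e^{-\Omega(n)}$.

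By Markov's inequality, atypical colorings form an exponentially small fraction of all colorings with high probability. The lemma follows because the vertices are exchangeable and there are countably many $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Let $\sigma=c$ be a uniform coloring of $G$, or an arbitrary exchangeable assignment if $G$ is not colorable. Construct the labels~\eqref{eq:innovation} on $G$. By Lemma~\ref{lem:innovation}, they are i.i.d.\ given $G$, with the same law as on $T$. Applying a local rule to these labels therefore couples its output with $c$. It remains to choose the rule.

We first show that the labels are nearly local functions of the observations. Fix $k$, $s$ and $R$, and consider three estimates of $X_v$:
\begin{itemize}
\item $m=\E[X_v\mid\F_{k,s}]$;
\item $m^+$, the posterior mean given $\F_{k,s}$ and all colors at distance at least $R$ from $v$;
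\item $m^-$, the posterior mean for the uniform coloring of the ball of radius $R$ alone, given the observations in that ball (put $m^-=0$ if the ball is not a tree).
\end{itemize}
We have $m=\E[m^+\mid\F_{k,s}]$, and $m^-$ is $\F_{k,s}$-measurable. Hence $\E|m-m^-|\le\E|m^+-m^-|$.

By the Markov property, on colorable graphs $m^+$ and $m^-$ are bounded functions of the ball with its colors, marks and observations. The same functions give $m^+$ and $m^-$ on $T$. By Lemma~\ref{lem:local}, $\E|m^+-m^-|$ converges as $n\to\infty$ to its value on $T$. That value tends to $0$ as $R\to\infty$: on $T$ we have $m^+-m\to0$ by Lemma~\ref{lem:boundary}, and $m^-\to m$ by martingale convergence.

Integrate over $s$ and use dominated convergence. Replacing $m$ by $m^-$ in~\eqref{eq:innovation} then changes $B_v$, uniformly on compact time intervals, by an amount that tends to $0$ in probability as $n\to\infty$ and then $R\to\infty$. The same is true on $T$.

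This approximation holds simultaneously on the ball $\mathcal B_r(v)$ of any fixed radius $r$. Indeed, by exchangeability the expected number of badly approximated vertices in this ball equals $\E\big[|\mathcal B_r(v)|\,\mathbf 1[v\text{ is badly approximated}]\big]$, and $\E|\mathcal B_r(v)|^2$ is bounded in $n$. By Lemma~\ref{lem:local} again, the triple
\[
\big(\mathcal B_r(v),\ (U_u)_{u\in\mathcal B_r(v)},\ \sigma_v\big)
\]
converges in distribution to its counterpart on $T$. Here paths carry the topology of uniform convergence on compact intervals.

By Theorem~\ref{thm:criterion}, Lemma~\ref{lem:coloring} and martingale convergence, there are $r$ and an $r$-local rule $F_r$ with $\Pr[F_r(T,o,U)\ne\sigma_o]\le\varepsilon/2$. For each shape of the ball, the labels have the same law on $G$ and on $T$. So each indicator $\mathbf 1[F_r=a]$ can be approximated in $L^1$ by bounded continuous functions, simultaneously for $T$ and for all $n$. It follows that
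\[
\Pr[F_r(G,v,U)\ne c(v)]\longrightarrow\Pr[F_r(T,o,U)\ne\sigma_o]\le\varepsilon/2 .
\]
The output $\hat c(u)=F_r(G,u,U)$ is as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Rahman and Vir\'ag~\cite{RV17} proved that, on both trees, a factor-of-i.i.d.\ independent set has density at most $(1+o(1))(\ln d)/d$ as $d\to\infty$. For $q\ge q_0(\varepsilon)$ and $d\ge(1+\varepsilon)q\ln q$, this is at most $1/((1+\varepsilon/2)q)$.

Apply any rule to the tree. For each color, the vertices of that color that lie on no monochromatic edge form an independent set. Hence the root lies on a monochromatic edge with probability at least $b=\varepsilon/(2+\varepsilon)$. This proves the first claim.

For a local rule on $G(n,d/n)$, the expected number of vertices on monochromatic edges is therefore at least $(b-o(1))n$. Let $D$ be a smallest set whose recoloring makes the output proper, or the whole vertex set if there is none. It meets every monochromatic edge. So by Cauchy--Schwarz,
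\[
(b-o(1))n\le\E\sum_{u\in D}(1+\deg u)\le\big(\E|D|\cdot(d^2+3d+1)n\big)^{1/2}.
\]
Any $\eta<b^2/(d^2+3d+1)$ will do.
\end{proof}

\section{Other spin systems}

For a positive matrix $A$, let
\[
\Delta(A)=\max_{a,a',b,b'}\ln\frac{A(a,b)A(a',b')}{A(a,b')A(a',b)},\qquad\beta(A)=\tanh\big(\Delta(A)/4\big).
\]
This is the Birkhoff contraction coefficient~\cite[Chapter 3]{Sen06}. It satisfies $\beta(A\,\diag(w)A')\le\beta(A)\beta(A')$ for nonzero $w\ge0$. Two probability vectors at Hilbert distance $\Delta$ have total variation distance at most $\tanh(\Delta/4)$, so $\delta(z)\le\beta(A)$. In particular, a positive chain with $d\,\beta(M)^2<1$ has mean-square decay. For the Ising model, this condition is the strict Kesten--Stigum inequality.

\begin{proof}[Proof of Theorem~\ref{thm:other}(a)]
Let $H$ have Lipschitz constant $L$. Let $b_\ell(\theta)$ be the mean of $\beta(A)^2$ for the path of length $\ell$ from Section~\ref{sec:general}, when each vertex is pinned with probability $\theta$ and nothing else is observed.

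\emph{Summability.} Fix $\theta<1$, and raise the pinning probability only on the vertices of depth at most $R$. The entropy of the root drops by no more than it would if the probability were raised everywhere. Given $T$, this entropy is multilinear in the pinning probabilities of those vertices. Its partial derivative at $u$ is $-I_u$, where $I_u$ is the conditional mutual information of $\sigma_o$ and $\sigma_u$ given the pins off $\{o,u\}$. By Fatou's lemma and $R\to\infty$,
\[
\E\sum_{u\ne o}I_u\le L .
\]
Consider the event that $o$ and $u$ each have at most $d$ branches off the path between them. Seen from the path, it has probability bounded below and is independent of the matrix $A$ of the path. Since $M$ is positive, on this event all entries of the joint posterior $P$ of $(\sigma_o,\sigma_u)$ are bounded below by a constant. Also $\Delta(P)=\Delta(A)$, while $\Delta$ vanishes on the product of the marginals of $P$. By Pinsker's inequality, $\beta(A)^2$ is at most a constant times the mutual information of $P$. Hence
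\[
\sum_{\ell\ge1}d^\ell b_\ell(\theta)\le C_2\qquad\text{for all }\theta<1,
\]
with $C_2$ depending only on $d$, $M$ and $L$. Put $c_0=\min_a\pi(a)\cdot\min_{a,b}M(a,b)$. There is $\ell_0$ such that every $\theta<1$ has a length $\ell(\theta)\le\ell_0$ with $d^{\ell(\theta)}b_{\ell(\theta)}(\theta)\le c_0/4$.

\emph{Stability.} A schedule of stage $k$ gives at least the information of pinning at density $\theta=(k-1)/N$, and at most that of pinning at density $\theta+1/N$. So the observations it adds in the branches at the root lower the entropy of the root by at most $L/N$. By Pinsker's inequality, they change its posterior by $O(N^{-1/2})$ in mean.

In the Poisson case this applies directly to the side branches of each $x_i$. In the regular case, apply it with the added observations confined to $d-1$ branches of the root. The other two branches multiply both posteriors by the same vector, whose entries have bounded ratios, so the same conclusion holds. The vertex $x_i$ itself is active with probability $1/N$.

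Now $\beta(A)$ is a continuous function of the normalized vectors $w_i$, which range over a compact set. So for large $N$, every schedule of stage $k$ satisfies $\E\beta(A)^2\le c_0d^{-\ell}/2$ at length $\ell=\ell(\theta)$. Conditionally on the two end spins, the mean is then at most $d^{-\ell}/2$.

Cut a longer path into pieces of length $\ell$ and a shorter remainder, and condition on the spins at the cuts. The pieces are independent and $\beta$ is submultiplicative. This gives~\eqref{eq:decay} with $\rho=2^{-1/\ell_0}$, and Theorem~\ref{thm:criterion} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}(b)]
The hard-core chain has states $\{0,1\}$, density $\pi(1)=\alpha<1/2$, and transitions $M(0,1)=\alpha/(1-\alpha)$ and $M(1,1)=0$. Its occupied vertices form an independent set, so the negative statement is the theorem of~\cite{RV17}.

Let $\alpha\le(1-\varepsilon)(\ln d)/d$, and put $\zeta=(1-\alpha)/(1-2\alpha)$. Since $M(a,b)\le\zeta\pi(b)$, we may take the interior spins of the path to be independent with law $\pi$, at a cost of $\zeta^{\ell-1}$. Let $y_i$ be the posterior probability that $x_i$ is occupied, given the observations at $x_i$ and in its side branches. The $y_i$ are independent.

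If an interior vertex is pinned, then $\delta(z)=0$. Otherwise $\delta(z)\le\prod_{i=1}^{\ell-1}p_i$, where $p_i$ is the posterior probability that $x_i$ is occupied given that $x_{i-1}$ is empty. Conditioning on an empty parent multiplies the odds of occupation by $\zeta$, and the information from any one child multiplies them by at most $\zeta$. Hence $p_i\le\zeta^2y_i$.

If $x_i$ is hidden and has $D$ side children, then $y_i\le\alpha\zeta^D$, and $y_i$ has mean $\alpha$ given $D$. So
\[
\E[y_i^2\mid x_i\text{ hidden}]\le\alpha^2\,\E\zeta^D\le\alpha^2e^{d(\zeta-1)}=O\big(d^{-1-\varepsilon}\ln^2d\big).
\]
Taking $N\ge d^2$, we obtain
\[
\E[\delta(z)^2]\le\Big(\zeta^5\big(N^{-1}+\alpha^2e^{d(\zeta-1)}\big)\Big)^{\ell-1}\le(2d)^{-(\ell-1)}
\]
for $d\ge d_0(\varepsilon)$. Theorem~\ref{thm:criterion} completes the proof.
\end{proof}

\end{document}
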